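\documentclass{article}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled]{algorithm2e}

\title{Querying the Covers: the Optimal Simple Regret\\ of Noisy Gaussian Process Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\cX{\mathcal{X}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\OP{\mathcal{O}_P}
\def\bR{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\def\abs#1{\lvert#1\rvert}
\def\norm#1{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
We study the simple regret $S_n$ of the best among $n$ noisy queries of a Gaussian process on $[0,1]^D$.
It is usually bounded by $R_n/n$, where $R_n$ is the cumulative regret.
We show that for the best policies the two regrets are \emph{inversely} proportional.
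For smooth priors with full support and an interior maximum, the optimal product $S_nR_n$ has order $n^{-2/D}$.
We compute the exact constant, which does not depend on the kernel.
The policies that attain it query fine covers of the region where the maximum may lie.
We then find the optimal rate of $S_n$.
It is $(\log n/\log\log n)^2\,n^{-1-2/D}$ for the Squared-Exponential kernel and $n^{-1+1/\nu-2/D}$ for Mat\'ern kernels with $\nu>2$.
For $\nu\le2$ it is $n^{-1/2-\nu/D}$ up to logarithms, and the conflict between the two regrets disappears.
\end{abstract}

\section{Introduction}
A procedure that maximizes a noisy function is commonly scored in two ways.
The cumulative regret $R_n$ adds up the gaps between the maximum and the values at the queries, and the simple regret $S_n$ is the smallest of these gaps.
Under the usual smooth Gaussian process (GP) priors, a line of work starting from \textsc{GP-UCB} \cite{srinivas} has shown that $R_n$ is of order $\sqrt n$ up to logarithms \cite{scarlett,iwazaki,takeno,zheng}.
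Experiments mostly report $S_n$.
Its guarantees, however, come from the inequality $S_n\le R_n/n$, and so they stop at $n^{-1/2}$.

The \textsc{Chaining-UCB} paper of Contal, Malherbe and Vayatis \cite{contal} suggests that much more is possible.
It bounds $S_n$ in this way and compares the algorithm with \textsc{Random} search in dimension $D=2$.
Yet near a nondegenerate interior maximum \textsc{Random} search has simple regret of order $n^{-2/D}=1/n$, below the bound, merely because its queries cover the space.
\textsc{Chaining-UCB} itself builds hierarchical covers at every iteration, but only uses their cardinalities.
This leads to our question.
\emph{How small can $S_n$ become if the covers are queried instead of counted, and what does this cost in $R_n$?}

The closest earlier observation is due to Astete-Morales, Cauwet and Teytaud \cite{astete}.
On the noisy sphere function, they show that scattering extra queries around the current iterate improves the best query polynomially.
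The factor $n^{-2/D}$ in our upper bounds comes from this idea.
Kim, Hong and Lee \cite{kim} remark that $S_n\le R_n/n$ can be coarse, and turn to the regret of a single recommended point.
For that different criterion, optimal rates are known on smoothness classes \cite{fabian,polyak} and for Brownian motion \cite{wang}, and a conflict with $R_n$ is known for finitely many arms \cite{bubeck}.
To our knowledge, neither the optimal rate of the best query under noise nor its tradeoff with $R_n$ has been determined.

We make two contributions.
The first is a lower bound on $S_nR_n$ that holds for every policy and is attained, constant included.
The second is the full tradeoff curve for the Squared-Exponential (SE) kernel and all Mat\'ern kernels.
Section~\ref{sec:algo} sets up the problem and describes our policies, Section~\ref{sec:main} states the results, and Section~\ref{sec:practice} discusses their scope.

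\section{The \textsc{Cover-Search} algorithm}
\label{sec:algo}

\paragraph{Bayesian optimization framework.}
Let $\cX=[0,1]^D$ and let $f$ be a continuous centered GP on $\cX$, with kernel $k$ and reproducing kernel Hilbert space $\cH$.
A policy chooses $x_t\in\cX$ from the past observations and receives $f(x_t)$ plus an independent $\cN(0,\eta^2)$ noise, with $\eta>0$.
It may be randomized and may depend on the horizon $n$.
With $x^\star$ the maximizer and $\Delta(x)=f(x^\star)-f(x)$,
\[R_n=\sum_{t\le n}\Delta(x_t)\quad\text{and}\quad S_n=\min_{t\le n}\Delta(x_t)\,.\]
The SE kernel is $e^{-\abs{x-x'}^2/2}$.
The Mat\'ern kernel with parameter $\nu>0$ has spectral density $\hat k(\xi)\propto(1+\abs\xi^2)^{-\nu-D/2}$.
For both, $x^\star$ is almost surely unique \cite[Lemma 2.6]{kimpollard}.
We write $A_n=\OP(B_n)$, or $B_n=\Omega_P(A_n)$, when $\lim_{M\to\infty}\limsup_n\Pr[A_n>MB_n]=0$.
A tilde hides a power of $\log n$.

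A maximum at a vertex of $\cX$ can be hit exactly, so lower bounds are stated conditionally on the event $\cI$ that $x^\star$ is interior.
In general, $F$ denotes the face of $\cX$ that contains $x^\star$ in its relative interior, so that $F=\cX$ on $\cI$.

\paragraph{Regular kernels.}
For $\beta\in(0,1]$, call a function \emph{$\beta$-regular} if its second derivatives are $\beta$-H\"older, its maximizer is unique, its Hessian along $F$ at $x^\star$ is negative definite, and its partial derivatives normal to $F$ at $x^\star$ are nonzero.
We denote that Hessian by $-H$.
By Taylor's formula and compactness, such a function satisfies, for some $c>0$,
\begin{equation}
\label{eq:growth}
\Delta(x)\ge c\,\abs{x-x^\star}^2+c\dist(x,F)\quad\text{for all }x\in\cX\,.
\end{equation}
A kernel is \emph{regular} if $f$ is almost surely $\beta$-regular for some fixed $\beta$ and $\cH$ is dense in $C^1(\cX)$.
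It need not be stationary.
For the SE and Mat\'ern kernels, $\cH$ contains every polynomial multiple of $e^{-\abs x^2/2}$ and is therefore dense.
Density gives the prior full support, so $\Pr[\cI]>0$.
For the SE kernel and for $\nu>2$, the paths have H\"older second derivatives and are almost surely Morse functions on the cube \cite[Corollary 11.3.2]{adler}.
Hence these kernels are regular.

\paragraph{Querying the covers.}
A \emph{cell} of level $i$ is a closed dyadic cube of side $2^{-i}$ in one of the $3^D$ faces of $\cX$.
Its children are the cells of level $i+1$ and of the same dimension into which it splits.
A vertex is its own only child.
Algorithm~\ref{alg} eliminates cells level by level, as is usual for bandits on metric spaces \cite{kleinberg,munos}.
It spends the samples needed to average out the noise on a finer cover of each cell, rather than repeating one point.

\begin{algorithm}[H]
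\DontPrintSemicolon
\caption{\textsc{Cover-Search}$(n,\alpha)$}
\label{alg}
$A_0\gets$ the faces of $\cX$; $\ell\gets\log^2n$\;
\For{$i=0,1,\dots$, stopping after $n$ queries}{
 $\epsilon_i\gets2^{-\alpha i}$\;
 \For{each cell $U\in A_i$, of dimension $j$}{
  Split $U$ into $\lceil\epsilon_i^{-2/j}\rceil^j$ equal subcubes (if $j=0$, take $\lceil\epsilon_i^{-2}\rceil$ copies of $U$)\;
  Query an independent uniform point in each; $\bar y(U)\gets$ the average observation\;
 }
 $A_{i+1}\gets$ the children of the cells with $\bar y(U)\ge\max_{A_i}\bar y-3\ell\epsilon_i$\;
}
\end{algorithm}

For smooth functions we run \textsc{Cover-Search} only for a short time.
We then measure the gradient, take Newton steps, and spend the remaining queries on covering the region of uncertainty around the last iterate.
The regret invested in the gradient sets the size of that region.
The exact choices are given in Appendices~\ref{sec:attain} and~\ref{sec:frontier-up}.

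\section{Main results}
\label{sec:main}

\paragraph{The product of the two regrets.}
Let $Q_D=\lim_n n^{2/D}\min_{\abs T\le n}\int_{[0,1]^D}\dist(z,T)^2\,dz$ be Zador's quantization constant \cite{graf}, and put
\[\kappa_D=\frac{\pi D}{2}\Big(1+\frac2D\Big)^{1+D/2}Q_D\,.\]
The known values $Q_1=1/12$ and $Q_2=5/(18\sqrt3)$ give $\kappa_1=\sqrt3\pi/8$ and $\kappa_2=10\pi/(9\sqrt3)$.

\begin{theorem}
\label{thm:product}
Let $k$ be regular and let $W_n=n^{2/D}S_nR_n/\eta^2$.
For every policy and every $w>0$,
\begin{align*}
\limsup_{n\to\infty}\Pr[W_n\le w\mid\cI]&\le\Pr\big[\tfrac D4\chi^2_D\le w\big]\,,\\
\lim_{L\to\infty}\liminf_{n\to\infty}\E[\min(W_n,L)\mid\cI]&\ge\kappa_D\,.
\end{align*}
There is a policy, depending only on $n$, $D$, $\eta$ and $\beta$, such that $\limsup_n\E[\min(W_n,L)\mid\cI]\le\kappa_D$ for all $L$.
\end{theorem}

Thus the best asymptotic mean of $S_nR_n$ is $\kappa_D\,\eta^2n^{-2/D}$, whatever the kernel and whatever the curvature of $f$.
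The reason is that, in coordinates where $H$ is the identity, a query with gap $\Delta$ adds at most about $2\Delta/\eta^2$ to the trace of the information on $x^\star$.
This exchange of regret for information is familiar from dynamic pricing \cite{keskin}.
It leaves a Gaussian uncertainty on $x^\star$, and $n$ points can do no better than quantize it.

\paragraph{Guarantees for the usual kernels.}
Spending more cumulative regret stops being useful at a level set by the kernel.
Define $m_n=\log n/\log\log n$ for the SE kernel and $m_n=n^{1/(2\nu)}$ for the Mat\'ern kernel.

\begin{theorem}
\label{thm:frontier}
Let $k$ be the SE kernel or a Mat\'ern kernel with $\nu>2$.
Conditionally on $\cI$, every policy satisfies
\[R_n=\Omega_P(\sqrt n)\quad\text{and}\quad S_n=\Omega_P\Big(\frac{n^{-2/D}}{\min(R_n,\;n/m_n^2)}\Big)\,.\]
Conversely, for every sequence $r_n$ with $\sqrt n\le r_n\le n/m_n^2$ for large $n$, some policy has $R_n=\OP(r_n)$ and $S_n=\OP(n^{-2/D}/r_n)$.
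\end{theorem}

\begin{theorem}
\label{thm:rough}
Let $k$ be a Mat\'ern kernel with $0<\nu\le2$.
Then \textsc{Cover-Search}$(n,\nu)$ has $R_n=\tilde\cO_P(\sqrt n)$ and $S_n=\tilde\cO_P(n^{-1/2-\nu/D})$.
Conditionally on $\cI$, every policy has $S_n=\tilde\Omega_P(n^{-1/2-\nu/D})$.
\end{theorem}

The upper bounds in these two theorems do not require $\cI$.
Taking the largest $r_n$ gives the following rates.

\begin{corollary}
\label{cor}
The optimal order of $S_n$ in probability is
\[\begin{cases}
(\log n/\log\log n)^2\;n^{-1-2/D}&\text{for the SE kernel,}\\
n^{-1+1/\nu-2/D}&\text{for the Mat\'ern kernel with }\nu>2,\\
n^{-1/2-\nu/D}\text{, up to logarithms,}&\text{for the Mat\'ern kernel with }\nu\le2.
\end{cases}\]
\end{corollary}

For the SE kernel in the plane, which is the setting of the first experiment of \cite{contal}, the optimal exponent is $2$, against $1/2$ for the bounds derived from \cite{contal,iwazaki,zheng}.
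The exponent $3/2$ is available together with $R_n=\OP(\sqrt n)$.
No policy with $R_n=\tilde\cO_P(\sqrt n)$ can do better than $3/2$.
So the cumulative regret guarantees of \textsc{Chaining-UCB} and \textsc{GP-UCB} themselves imply a simple regret that is suboptimal by a factor of nearly $\sqrt n$.
The three theorems are proved in Appendices~\ref{sec:p1}, \ref{sec:p2} and~\ref{sec:p3}.

\section{Practical considerations}
\label{sec:practice}

\paragraph{Reading a simple regret curve.}
Under noise a policy does not know which of its queries is the best.
The factor $n^{-2/D}$ is a real gain when only the presence of a good item matters, for instance when all the items produced are later screened exactly.
It is no gain when one point must be recommended.
A benchmark based on $S_n$ therefore rewards the spreading of queries as well as learning, and Theorems~\ref{thm:product} to~\ref{thm:rough} say by how much.

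\paragraph{Limits of the analysis.}
Our policies know the horizon, unlike \textsc{Chaining-UCB}, and the rates are asymptotic on the continuous cube.
On a fixed grid they can hold only until the mesh is reached.
The lower bounds imply the same bounds in expectation, but the upper bounds are proved in probability only.
We do not determine the logarithmic factors for $\nu\le2$, nor the exact simple regret of \textsc{Chaining-UCB} itself.

\paragraph{Conclusion.}
The best query is governed by how tightly the maximum can be located and by how finely $n$ points cover what remains.
Covering costs nothing in the order of $R_n$.
For smooth priors, locating the maximum is paid for in cumulative regret, at an exchange rate that does not depend on the kernel.

\appendix
\section{Proof of Theorem~\ref{thm:product}}
\label{sec:p1}
We first bound how well $n$ points can cover a Gaussian vector, and reduce any policy to that problem.
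We then analyze \textsc{Cover-Search} and refine it into an optimal policy.
Constants $c,C$ never depend on $n$ or on the policy.

We use a standard description of the posterior.
Given adaptively collected observations, $f$ is Gaussian with mean $\mu$ and with the covariance it would have if the locations had been fixed in advance.
Its reproducing kernel Hilbert space is $\cH$ with the norm
\begin{equation}
\label{eq:post}
\norm g_{\rm post}^2=\norm g_\cH^2+\eta^{-2}\sum_{\text{observed }x}g(x)^2\,,
\end{equation}
where locations are counted with multiplicity.

\subsection{Covering a Gaussian vector}
Zador's theorem \cite[Theorem 6.2]{graf} states that for integrable $p\ge0$ with a finite third moment,
\begin{equation}
\label{eq:zador}
\lim_n\,n^{2/D}\min_{\abs T\le n}\int\dist(z,T)^2p(z)\,dz=Q_D\Big(\int p^{D/(D+2)}\Big)^{(D+2)/D}.
\end{equation}
For the density of $\cN(0,\Gamma^{-1})$, the right side equals $\frac4D\kappa_D(\det\Gamma)^{-1/D}$.

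\begin{lemma}
\label{lem:quant}
For $\theta\sim\cN(0,\Gamma^{-1})$ in $\bR^D$ and a set $T$ of at most $n$ points, let $V=\frac14n^{2/D}\tr(\Gamma)\dist(\theta,T)^2$.
Then $\Pr[V\le w]\le\Pr[\frac D4\chi_D^2\le w]$, and
\[\lim_{L\to\infty}\liminf_{n\to\infty}\inf_{\Gamma,T}\E\min(V,L)\ge\kappa_D\,.\]
\end{lemma}
\begin{proof}
By scaling, assume $\tr\Gamma=D$, so that $\gamma=(\det\Gamma)^{1/D}\le1$.
The event $V\le w$ puts $\theta$ in a union of $n$ balls of squared radius $4wn^{-2/D}/D$.
It therefore puts the standard Gaussian vector $\Gamma^{1/2}\theta$ in a set whose volume is at most that of a ball of squared radius $4\gamma w/D$.
Centered balls have the largest Gaussian measure for a given volume, so $\Pr[V\le w]\le\Pr[\frac D4\chi^2_D\le\gamma w]$.
This proves the first claim.

It also gives a $\gamma_0>0$ such that $\Pr[V>2\kappa_D]\ge\frac12$ when $\gamma<\gamma_0$, which settles the second claim for these $\Gamma$.
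The other matrices form a compact set of positive definite matrices.
Given $\varepsilon>0$, this set has a finite subset such that each $\Gamma$ admits a $\Gamma'$ in it with $\norm{\Gamma'^{-1/2}\Gamma^{1/2}}\le1+\varepsilon$.
Applying the map $\Gamma'^{-1/2}\Gamma^{1/2}$ to $\theta$ and $T$ replaces $\Gamma$ by $\Gamma'$ and multiplies $V$ by at most $(1+\varepsilon)^2$.
So it suffices to treat a fixed $\Gamma$.

Take a ball $B$ so large that restricting the density of $\theta$ to $B$ keeps a fraction $1-\varepsilon$ of the right side of \eqref{eq:zador}.
Add to $T$ a regular grid of at most $\varepsilon n$ points covering $B$, and let $V'$ be the resulting value of $V$.
When $\theta\in B$ we have $V'\le\min(V,L)$, for some $L$ independent of $T$ and of large $n$.
By \eqref{eq:zador}, $\liminf_n\inf_T\E[V';\theta\in B]\ge(1+\varepsilon)^{-2/D}(1-\varepsilon)\kappa_D$.
Let $\varepsilon\to0$.
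\end{proof}

\subsection{From covering to optimization}
\label{sec:lower}

\paragraph{Perturbations that move the maximum.}
Fix $\varepsilon\in(0,\frac12)$ and a countable set $\cH_0\subset\cH$ that is dense in $C^1(\cX)$.
A \emph{chart} consists of an open ball $B\subset\cX$ with rational center and radius, an invertible rational matrix $A$, a map $G\in\cH_0^D$ and a function $u\in\cH_0$.
For $v\in\bR^D$ put $G_v=G-uv$, and let $\nabla G_v$ be the matrix whose columns are the gradients of its components.
The chart \emph{fits} $f$ if:
\begin{enumerate}
\item[(a)] $x^\star\in B$, and $\abs{A^{-1}\nabla f(x)}^2\le2(1+\varepsilon)\Delta(x)$ for all $x\in B$;
\item[(b)] $\norm{A^{-1}\nabla G_v(x)-I}\le\varepsilon$ for all $x\in B$ and all $\abs v\le1$;
\item[(c)] for some $\abs v\le1$, we have $\abs{G_v(x)}^2\le2(1+\varepsilon)\Delta(x)$ for all $x\in\cX$.
\end{enumerate}
Almost surely on $\cI$, some chart fits $f$.
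To see this, let $G^\circ(x)=\chi(x)H^{1/2}(x-x^\star)$, where $0\le\chi\le1$ is a smooth cutoff equal to $1$ near $x^\star$.
Take its support so small that $\abs{G^\circ}^2\le(2+\varepsilon)\Delta$.
For $A$ close to $H^{1/2}$ and $B$ small, Taylor's formula gives (a), and $\norm{A^{-1}\nabla G^\circ-I}\le\varepsilon/2$ on $B$.
Choose $u$ with $u(x^\star)\ne0$ and $\norm u_{C^1}\le\tau$, and then $G$ with $\norm{G-G^\circ}_{C^1}\le\abs{u(x^\star)}$.
For small $\tau$ this gives (b).
With $v=G(x^\star)/u(x^\star)$, the map $G_v-G^\circ$ vanishes at $x^\star$ and is $2\tau$-Lipschitz.
So (c) follows from \eqref{eq:growth} for small $\tau$.

\paragraph{Making the chart observable.}
Enumerate the charts.
On $\cI$, let $J\ge1$ be the index of the first one that fits $f$, and let $J=0$ outside $\cI$.
An infinite sequence of noisy observations that visits each rational point infinitely often determines $f$.
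By martingale convergence, some finite initial part of it yields a guess $\hat J$ with $\Pr[\hat J\ne J]\le\varepsilon$.
These auxiliary observations do not depend on $n$, and the policy does not see them.

Condition on them and on the history of the policy.
When $\hat J\ne0$, use the chart $\hat J$.
Choose $\abs v\le1$ to minimize the trace of the Gram matrix $\Gamma$ of the components of $G_v$ in the norm \eqref{eq:post}.
This choice depends only on the conditioning data, and $\Gamma$ is invertible by (b).
Expanding the posterior along these $D$ functions gives
\[f=\mu+\theta^\top G_v+f_\perp\,,\qquad\theta\sim\cN(0,\Gamma^{-1})\text{ independent of }f_\perp\,.\]
For each query $x_t\in B$ define $z_t=-\nabla G_v(x_t)^{-1}\nabla(\mu+f_\perp)(x_t)$, so that $\nabla f(x_t)=\nabla G_v(x_t)(\theta-z_t)$.
Given also $f_\perp$, the set $T$ of these $z_t$ is fixed, and Lemma~\ref{lem:quant} applies to the corresponding variable $V$.
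On the event $E=\{\hat J=J\ne0\}$, properties (a) to (c) give
\begin{equation}
\label{eq:two}
\Delta(x_t)\ge\frac{(1-\varepsilon)^2}{2(1+\varepsilon)}\abs{\theta-z_t}^2\ \text{ for }x_t\in B\,,
\qquad
\tr\Gamma\le K_J+\frac{2(1+\varepsilon)R_n}{\eta^2}\,.
\end{equation}
Here $K_J<\infty$ bounds the contribution of the prior norm and of the auxiliary observations, uniformly in $\abs v\le1$.
It does not depend on $n$.

\paragraph{The constant $K_J$ is negligible.}
Suppose that $E$ holds and $R_n\le\delta\eta\sqrt n$.
At least $n/2$ queries then have gap at most $2\delta\eta/\sqrt n$.
Once $n$ exceeds a threshold depending on $f$ and $\delta$, these queries lie in $B$, and \eqref{eq:two} gives $\tr(\Gamma)\abs{\theta-z_t}^2\le96\delta^2$ for each of them.
For a given $t$, this inequality has conditional probability at most $C\delta^D$, by Lemma~\ref{lem:quant} with a single point.
Apply Markov's inequality to the number of such $t$.
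Since $\Pr[\cI\setminus E]\le\varepsilon$ and $\varepsilon$ is arbitrary,
\begin{equation}
\label{eq:sqrt}
\limsup_n\Pr\big[\cI,\ R_n\le\delta\eta\sqrt n\big]\le2C\delta^D\,.
\end{equation}
In particular $\tr\Gamma\le2(1+2\varepsilon)R_n/\eta^2$ on $E$, outside an event of probability $o(1)$.

\paragraph{The two lower bounds.}
Let $\lambda=(1-\varepsilon)^2/((1+\varepsilon)(1+2\varepsilon))$.
If the best query lies in $B$, then \eqref{eq:two} and the last bound give $W_n\ge\lambda V$.
Otherwise $W_n\ge n\,\eta^{-2}\inf_{\cX\setminus B}\Delta^2$, which tends to infinity.
So for each $L$ we have $\min(W_n,L)\ge\lambda\min(V,L)$ on $E$, outside an event of probability $o(1)$.
The event $\{\hat J\neq0\}$ depends only on the conditioning data, and its probability is within $\varepsilon$ of $\Pr[\cI]$.
Therefore
\begin{align*}
\Pr[\cI,\ W_n\le w]&\le(\Pr[\cI]+\varepsilon)\Pr\big[\tfrac D4\chi_D^2\le w/\lambda\big]+\varepsilon+o(1)\,,\\
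\E[\min(W_n,L);\cI]&\ge\lambda(\Pr[\cI]-\varepsilon)\inf_{\Gamma,T}\E\min(V,L)-L\varepsilon-o(1)\,.
\end{align*}
Let $n\to\infty$, then $\varepsilon\to0$, and finally $L\to\infty$.

\subsection{Locating the maximum}
In this subsection and the next, $f$ is a fixed function and constants may depend on it.
Bounds in probability pass to a random $f$ by Fatou's lemma and dominated convergence.

\begin{lemma}
\label{lem:search}
Let $0<\alpha\le2$.
Suppose that $\Delta(x)\le Cr^\alpha\log(3D/r)$ whenever $x\in F$ and $\abs{x-x^\star}\le r\le\sqrt D$.
Let $N$ be the largest number of cells of level $i$ that meet $\{\Delta\le6\ell\epsilon_i\}$, over the levels with $\epsilon_i^{-2}\le n$.
Then \textsc{Cover-Search}$(n,\alpha)$ has
\[R_n=\OP(N\ell\sqrt n)\quad\text{and}\quad S_n=\OP\big(\ell\,(N/n)^{1/2+\alpha/D}\big)\,.\]
With probability tending to one, its last completed level satisfies $\epsilon_i^2\le CN/n$, and the cells retained at that level have average gap at most $6\ell\epsilon_i$.
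\end{lemma}
\begin{proof}
Given the past, $\bar y(U)$ is unbiased for the average of $f$ on $U$, and it is sub-Gaussian with variance factor $(\eta^2+\norm f_\infty^2)\epsilon_i^2$.
At most $n$ cells are evaluated.
So with probability tending to one, every estimate is accurate to within $\ell\epsilon_i$.

Completed levels have $\epsilon_i^{-2}\le n$, hence $i=\cO(\log n)$.
For large $n$, a cell of $F$ containing $x^\star$ thus has average gap at most $\ell\epsilon_i$.
When the estimates are accurate, such a cell is retained at each level, and every retained cell has average gap at most $6\ell\epsilon_i$.
In particular at most $N$ cells are retained, and level $i+1$ needs at most $CN\epsilon_i^{-2}$ queries.
Summing over levels, the last completed level satisfies $n\le CN\epsilon_i^{-2}$.

The children of a cell receive equal numbers of queries, so the expected gap per query in them is the average gap of the parent.
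Given accurate estimates up to level $i$, level $i+1$ therefore has expected regret at most $CN\ell/\epsilon_i$.
Summation and Markov's inequality bound $R_n$.
Finally, the last completed level contains a query in $F$ within $\sqrt D\,\epsilon_i^{1/\alpha+2/D}$ of $x^\star$, which bounds $S_n$.
\end{proof}

\begin{lemma}
\label{lem:local}
Let $f$ be $\beta$-regular.
With $o(n)$ queries and regret $\OP(\sqrt n)$, one can identify $F$ with probability tending to one, and compute $\hat H$ and $\hat x\in F$ with $\norm{\hat H-H}=\OP(n^{-\beta/16})$ and $\abs{\hat x-x^\star}=\OP(n^{-1/4})$.
\end{lemma}
\begin{proof}
Let $a=\beta/32$ and run \textsc{Cover-Search}$(\lceil n^{1-a}\rceil,2)$.
By \eqref{eq:growth} we have $N\le C\ell^{D/2}$, so the regret is $o_P(\sqrt n)$.
A face other than $F$ either misses $x^\star$ or contains $F$ strictly.
In both cases \eqref{eq:growth} shows that its cells have average gap at least $c2^{-i}$, which exceeds $6\ell4^{-i}$ at the last completed level.
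So with probability tending to one, any cell retained there identifies $F$, and its center $x_0$ is within $h_0=n^{-1/4+a}$ of $x^\star$.

If $F$ is a vertex there is nothing more to do.
Otherwise we work in the coordinates of $F$.
Compute $\hat H$ from second differences of step $n^{-1/16}$ around $x_0$, with $\lceil\sqrt n\rceil$ queries per node.
The bias is $\cO(n^{-\beta/16})$, the noise is $\OP(n^{-1/8})$, and the regret is $o_P(\sqrt n)$.

Suppose that $\abs{x-x^\star}=\OP(h_0)$ and that $\hat g$ estimates $\nabla f(x)$.
Since $\nabla f(x)=-H(x-x^\star)+\cO(\abs{x-x^\star}^{1+\beta})$, the Newton step $x^+=x+\hat H^{-1}\hat g$ satisfies
\begin{equation}
\label{eq:newton}
x^+-x^\star=\hat H^{-1}\big(\hat g-\nabla f(x)\big)+\OP\big(n^{-\beta/16}\abs{x-x^\star}\big)\,.
\end{equation}
Take $x=x_0$ and use central differences of step $h_0$, with $\lceil n^{1-2a}\rceil$ queries per node.
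Their noise is $\OP(n^{-1/4})$, their bias is $\cO(h_0^{1+\beta})=o(n^{-1/4})$, and their regret is $\OP(\sqrt n)$.
Set $\hat x=x^+$.
\end{proof}

Here and below, a policy acts arbitrarily when its instructions cannot be carried out, which happens with probability tending to zero.

\subsection{Attaining the constant}
\label{sec:attain}
Let $x^\star$ be interior and start from Lemma~\ref{lem:local}.
Put $h=n^{-1/4}\log n$ and $p=\lceil n/\log n\rceil$.
Query each of the $2D$ points $\hat x\pm h\hat H^{-1/2}e_j$ exactly $p$ times.
Since $\abs{\hat x-x^\star}=o_P(h)$, the regret of this stage is $(1+o_P(1))Dph^2$, which has order $\sqrt n\log n$.
The vector of central differences equals
\[\hat H^{-1/2}\nabla f(\hat x)+\OP(h^{1+\beta})+sZ\,,\qquad s^2=\frac{\eta^2}{2ph^2}\,,\]
where $Z\sim\cN(0,I)$ is independent of the earlier stages.
Let $\hat g$ be $\hat H^{1/2}$ times this vector and take a Newton step.
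By \eqref{eq:newton}, $\hat H^{1/2}(x^+-x^\star)=s(Z+b)$, where $b$ is determined by $f$ and the earlier stages.
As $s$ has order $n^{-1/4}(\log n)^{-1/2}$, we have $b=o_P(1)$.

There remain $n'=n-o(n)$ queries.
Take a set of $n'$ points that minimizes $\E\dist(Z,\cdot)^2$, and let $T$ be its projection onto the ball of radius $\sqrt{\log n}$.
The projection does not increase the distance to any point of that ball.
Query $x^+-s\hat H^{-1/2}z$ for each $z\in T$.
Uniformly in $z$, the gap of this query is $(1+o_P(1))\frac12s^2\abs{Z+b-z}^2$.
These gaps sum to $\OP(ns^2\log n)=\OP(\sqrt n)$.
Hence $R_n=(1+o_P(1))Dph^2$ and
\[W_n\le(1+o_P(1))\,\tfrac D4\,n^{2/D}\dist(Z+b,T)^2\,.\]
The law of $Z+b$ tends to that of $Z$ in total variation.
So \eqref{eq:zador} gives $\limsup_n\E\min(W_n,L)\le\kappa_D$, which completes the proof of Theorem~\ref{thm:product}.

\section{Proof of Theorem~\ref{thm:frontier}}
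\label{sec:p2}
We need a scaling inequality.
Consider a stationary field with spectral density at least $c(h^{-2}+\abs\xi^2)^{-\nu-D/2}$, where $h\le1$.
Let $q_0=\lceil\nu+D/2\rceil+2$.
If $g$ is smooth and supported in $B(0,2)$, a change of variables in the Fourier integral bounds the reproducing kernel norm of its rescaling:
\begin{equation}
\label{eq:scale}
\norm{g((\cdot-x)/r)}\le Cr^{-\nu}\norm g_{C^{q_0}}\quad\text{for }0<r\le h\,.
\end{equation}
The constant does not depend on $h$, and the Mat\'ern prior is the case $h=1$.

\subsection{Lower bounds}
\label{sec:frontier-low}
Equation~\eqref{eq:sqrt} gives $R_n=\Omega_P(\sqrt n)$, and Theorem~\ref{thm:product} gives $S_n=\Omega_P(n^{-2/D}/R_n)$.
It remains to prove that $S_n=\Omega_P(n^{-2/D}m_n^2/n)$.

For each $x\in\cX$ and unit vector $v$ there is a $g\in\cH$ with
\[\norm g_\cH\le1\,,\qquad\sup_\cX\abs g\le n^{-1/2}\,,\qquad\abs{v^\top\nabla g(x)}\ge c\,m_n/\sqrt n\,.\]
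For a Mat\'ern kernel, take $g=cn^{-1/2}g_0(m_n(\cdot-x))$ and use \eqref{eq:scale}.
Here $g_0$ is a rotation of a fixed smooth function supported in $B(0,2)$, with $\nabla g_0(0)=v$.
For the SE kernel, take
\[g(y)=n^{-1/2}P_m\big(v^\top(y-x)/\sqrt D\big)\,e^{-\abs{y-x}^2/2}\,,\]
where $P_m$ is the Chebyshev polynomial of odd degree $m\sim m_n/2$.
It satisfies $\abs{P_m}\le1$ on $[-1,1]$ and $\abs{P_m'(0)}=m$, and the absolute values of its coefficients sum to at most $3^m$.
The functions $(v^\top(y-x))^je^{-\abs{y-x}^2/2}$ have norm at most $\sqrt{j!}$.
So $\norm g_\cH^2\le9^mm!/n\le1$ for large $n$.

By \eqref{eq:post}, $\norm g_{\rm post}^2\le1+\eta^{-2}$ after any $n$ queries.
The posterior covariance of $\nabla f(x)$ is therefore at least $c(m_n^2/n)I$ at every $x$, and in particular at the queries.
Bounding the Gaussian density and summing over $t$ gives
\begin{equation}
\label{eq:grad}
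\Pr\Big[\min_{t\le n}\abs{\nabla f(x_t)}\le\delta\,m_n\,n^{-1/2-1/D}\Big]\le C\delta^D\,.
\end{equation}
This argument is valid for all $\nu>1$.
On $\cI$, the gradient of a regular $f$ is Lipschitz and vanishes at $x^\star$.
By \eqref{eq:growth}, $\abs{\nabla f}^2\le C_f\Delta$ with $C_f<\infty$, and the claim follows.

\subsection{Upper bounds}
\label{sec:frontier-up}

\paragraph{A localized differentiation formula.}
Let $m=\lceil2\sqrt{n/r_n}\rceil$, so that $2m_n\le m\le3n^{1/4}$.
Fix a smooth even function $\psi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.
Consider the de la Vall\'ee Poussin type kernel $\Phi(\varphi)=\sum_l\psi(l/m)e^{\mathrm il\varphi}$.
For $-2m<j\le2m$ put
\[\varphi_j=\frac{\pi j}{2m}\,,\qquad z_j=\sin\varphi_j\,,\qquad a_j=\frac{\Phi'(-\varphi_j)}{4m}\,.\]
The uniform rule with $4m$ nodes integrates trigonometric polynomials of degree below $4m$ exactly.
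So every polynomial $P$ of degree at most $m$ satisfies $P(\sin\varphi)=\frac1{4m}\sum_jP(z_j)\Phi(\varphi-\varphi_j)$.
By Poisson summation, $\abs{\Phi'(\varphi)}\le C_qm^2(1+m\abs\varphi)^{-q}$ on $[-\pi,\pi]$ for every $q$.
Thus
\begin{equation}
\label{eq:stencil}
P'(0)=\sum_ja_jP(z_j)\,,\qquad\abs{a_j}\le\frac{C_q\,m}{(1+\abs j)^q}\,,\qquad\abs{z_j}\le\min\Big(1,\frac{2\abs j}m\Big)\,.
\end{equation}

\paragraph{Measuring the gradient.}
Apply Lemma~\ref{lem:local}.
If $F$ is a vertex, query it until the end.
Otherwise let $x\in F$ be the current iterate, with $\abs{x-x^\star}=\OP(n^{-1/4})$.
Let $\delta\le1$ be its distance to the relative boundary of $F$, so that $1/\delta=\OP(1)$.
For each coordinate direction $e$ of $F$ and each $j$, query $x+\delta z_je$ exactly $n_j=\lceil c_0n(1+\abs j)^{-4}\rceil$ times, where $c_0$ is a small constant.
By \eqref{eq:stencil}, the regret is $\OP(n/m^2+m+\sqrt n)=\OP(r_n)$.

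Let $\bar y_j$ be the average observation at node $j$.
The posterior variance of $\partial_ef(x)$ is at most the mean squared error of $\delta^{-1}\sum_ja_j\bar y_j$, computed under the prior with the locations held fixed.
That error equals
\[\delta^{-2}\Big(\eta^2\sum_j\frac{a_j^2}{n_j}+\int\abs{\Lambda(\delta\xi)}^2\,\hat k_1(\xi)\,d\xi\Big)\,,\qquad\Lambda(\xi)=\sum_ja_je^{\mathrm i\xi z_j}-\mathrm i\xi\,,\]
where $\hat k_1$ is the spectral density of $f$ along a line.
The sum is at most $Cm^2/n$ by \eqref{eq:stencil}.
So is the integral, by \eqref{eq:stencil} and Taylor's formula for the exponential:
\begin{itemize}
\item For a Mat\'ern kernel, fix an integer $q>\nu$.
Then $\abs{\Lambda(\xi)}\le C\min(\abs\xi,\,m^{1-q}\abs\xi^q)$ and $\hat k_1(\xi)\le C\abs\xi^{-2\nu-1}$.
The integral is at most $Cm^{2-2\nu}\le Cm^2/n$.
\item For the SE kernel, $\abs{\Lambda(\xi)}\le Cm\abs\xi^m/m!$ and $\int\xi^{2m}\hat k_1\le2^mm!$.
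The integral is at most $Cm^22^m/m!\le Cm^2/n$, since $m\ge2m_n$.
\end{itemize}
Hence the gradient $\hat g$ of the posterior mean along $F$ at $x$ has error $\OP(m/\sqrt n)=\OP(r_n^{-1/2})$.

Repeat this measurement $\lceil4/\beta\rceil$ times, each followed by a Newton step.
Choose $c_0$ so that at most $n/2$ queries are used.
By \eqref{eq:newton}, all iterates stay within $\OP(n^{-1/4})$ of $x^\star$.
The last one, $\bar x$, has error $\OP(r_n^{-1/2}+n^{-1/2})=\OP(r_n^{-1/2})$.

\paragraph{Covering what remains.}
For each $1\le i\le\log_8n$, query at most $8^{-i}n$ points of $F\cap B(\bar x,2^ir_n^{-1/2})$ that cover this set at radius $C2^ir_n^{-1/2}(8^i/n)^{1/D}$.
This uses at most $n/7$ queries, and the rest are spent at $\bar x$.
Since $\sum_i8^{-i}4^i<\infty$, the regret of this stage is $\OP(n/r_n)=\OP(r_n)$.
The first ball that contains $x^\star$ has index $i=\OP(1)$.
Therefore $S_n=\OP(n^{-2/D}/r_n)$, which proves Theorem~\ref{thm:frontier}.

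\section{Proof of Theorem~\ref{thm:rough}}
\label{sec:p3}
By Dudley's bound, $f$ almost surely has modulus of continuity $\cO(r^\nu\log\frac1r)$ when $\nu\le1$.
When $1<\nu\le2$, its gradient has modulus $\cO(r^{\nu-1}\log\frac1r)$.
We also use a consequence of the Cameron--Martin formula.
If $g$ has reproducing kernel norm at most $a$ for a centered Gaussian field $Y$, then for every measurable set $E$ of paths and every $t\ge a^2$,
\begin{equation}
\label{eq:cm}
\Pr[Y+g\in E]\le e^t\Pr[Y\in E]+e^{-t^2/(8a^2)}\,.
\end{equation}
Indeed, under the shifted law the log-likelihood ratio is $\cN(\norm g^2/2,\norm g^2)$.
Fix a smooth function $0\le\chi\le1$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$.

\subsection{Covering the near-optimal set}
For $\varepsilon\le\frac12$ let $\rho=(\varepsilon\sqrt{\log(1/\varepsilon)})^{1/\nu}$, and take a maximal $\rho$-separated subset of $\cX$.
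It has at most $C\varepsilon^{-D/\nu}$ points $z$.
If $B(z,\rho)$ meets $\{\Delta\le\varepsilon\}$, then all maximizers of $f+2\varepsilon\chi((\cdot-z)/\rho)$ lie in $B(z,2\rho)$.
By \eqref{eq:scale}, this shift has norm at most $C/\sqrt{\log(1/\varepsilon)}$.
Applying \eqref{eq:cm} with a large constant $t$ gives
\[\Pr\big[B(z,\rho)\text{ meets }\{\Delta\le\varepsilon\}\big]\le C\Pr[x^\star\in B(z,2\rho)]+\varepsilon^{D/\nu}\,.\]
The balls $B(z,2\rho)$ have bounded overlap.
Summing over $z$, the expected number of balls of radius $\rho$ needed to cover $\{\Delta\le\varepsilon\}$ is bounded by a constant.

Now take $\varepsilon=6\ell\epsilon_i$ with $\epsilon_i^{-2}\le n$.
If $\varepsilon\le\frac12$, each such ball meets $\tilde\cO(1)$ cells of level $i$.
Otherwise the whole level has only $\tilde\cO(1)$ cells.
Summing over the $\cO(\log n)$ levels gives $\E N=\tilde\cO(1)$.
The hypothesis of Lemma~\ref{lem:search} holds with $\alpha=\nu$ by the moduli above, since for $\nu>1$ the gradient along $F$ vanishes at $x^\star$.
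The lemma gives both upper bounds.

\subsection{The lower bound}
On $\cI$, the set $\{\Delta\le\varepsilon\}$ stays at a positive distance from the boundary of $\cX$ as $\varepsilon\to0$.

First let $\nu=2$ and $\varepsilon=n^{-1/2-2/D}/\log^3n$.
If $\Delta(x_t)\le\varepsilon$, a step of length $\sqrt\varepsilon$ along the gradient cannot increase $f$ by more than $\varepsilon$.
For large $n$ this forces $\abs{\nabla f(x_t)}\le C_f\sqrt\varepsilon\log(1/\varepsilon)=o(n^{-1/4-1/D})$.
By \eqref{eq:grad}, $\Pr[\cI,\ S_n\le\varepsilon]\to0$.

Now let $\nu<2$.
Define three scales $h\gg h'\gg\rho$ and a tolerance by
\[h^\nu=\frac{n^{-1/2}}{\log n}\,,\qquad h'=h(\log n)^{-\frac2{2-\nu}}\,,\qquad\rho=\frac{h'n^{-1/D}}{\log n}\,,\qquad\varepsilon=\frac{\rho^\nu}{\log n}\,.\]
Thus $\varepsilon$ is $n^{-1/2-\nu/D}$ divided by a power of $\log n$.

\paragraph{The policy does not see the fine scales.}
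Write $f=f_0+f_1$ as a sum of independent stationary fields on $\bR^D$.
The spectral density of $f_1$ is $\hat k$ capped at its value on the sphere $\abs\xi=1/h$, and that of $f_0$ is the remainder.
The variance of $f_1$ is at most $Ch^{2\nu}$, and \eqref{eq:scale} applies to $f_1$.

Let $\Pr'$ be the joint law of the fields and the history when the policy receives noisy values of $f_0$ alone.
Under $\Pr'$, the field $f_1$ is independent of $f_0$ and of the queries.
The Kullback--Leibler divergence $\mathrm{KL}(\Pr'\,\Vert\,\Pr)$ is therefore at most $Cnh^{2\nu}/\eta^2$, which tends to zero.
By Pinsker's inequality we may work under $\Pr'$.

\paragraph{The coarse scales are locally affine.}
The spectrum of $f_0$ lies in $\abs\xi\le1/h$, so its derivatives of order $j\ge2$ have variance at most $C_jh^{2\nu-2j}$.
By Dudley's bound, with probability tending to one they are at most $h^{\nu-j}\log n$ on $\cX$ for $2\le j\le q_0$.
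Fix such an $f_0$ and fix the queries.
Let $x$ be a query with $B(x,2h')\subset\cX$.
Let $P$ be the first-order Taylor polynomial of $f_0$ at $x$, and put
\[g=\chi((\cdot-x)/h')\,(f_0-P)+2\varepsilon\,\chi((\cdot-x)/\rho)\,.\]
By \eqref{eq:scale}, the norm of $g$ for the field $f_1$ is at most $C(h'/h)^{2-\nu}\log n+C\varepsilon\rho^{-\nu}\le C/\log n$.

\paragraph{A local maximum is equally likely anywhere.}
This step follows the argument of Molchan \cite{molchan} for fractional Brownian motion.
Let $E_z$ be the set of continuous functions whose maximizers over the closed ball $B(z,h')$ all lie in $B(z,2\rho)$.
The field $P+f_1$ has stationary increments, so $\Pr[P+f_1\in E_z]$ does not depend on $z$.
The sets $E_z$ and $E_{z'}$ are disjoint when $4\rho<\abs{z-z'}\le h'/2$, because each would make the maximum over its own small ball strictly larger than the maximum over the other.
Packing a ball of radius $h'/4$ with such points gives $\Pr[P+f_1\in E_x]\le C(\rho/h')^D$.

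On $B(x,h')$ we have $P+f_1+g=f+2\varepsilon\chi((\cdot-x)/\rho)$.
So $\Delta(x)\le\varepsilon$ implies $P+f_1+g\in E_x$.
By \eqref{eq:cm} with $t=1$, this has conditional probability at most $C(\rho/h')^D+e^{-c\log^2n}=o(1/n)$.
Sum over the $n$ queries.
On $\cI$ and for large $n$, the queries within $2h'$ of the boundary have gap larger than $\varepsilon$.
We conclude that $\Pr[\cI,\ S_n\le\varepsilon]\to0$, which proves Theorem~\ref{thm:rough}.

\end{document}
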